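# A Short Proof of the Arena Characterization of Supervisors Robust Against Sensor Deception Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite-state plant whose supervisor must keep it out of a set of critical states while an attacker, given as a finite automaton, inserts and deletes sensor readings. Meira-Góes, Lafortune and Marchand showed that a supervisor succeeds if and only if it is embedded in the supremal controllable and normal safe sublanguage of a game arena. We give a shorter, self-contained proof of this theorem in the same model. To each word of the arena we attach the least control policy that could have produced it. The words whose least policy is robust form a language that is normal and controllable by inspection. This language turns out to be the supremal language itself.

---

A supervisor that reads compromised sensors must be safe for every plant behavior that could lie behind its readings. In this paper the plant is a discrete event system, the attacker can *delete* or *insert* occurrences of some observable events, and a supervisor is *robust* if the plant never enters a critical state despite these edits.

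Several lines of work treat this problem. Wakaiki, Tabuada and Hespanha [2] give existence conditions based on a modified notion of observability, and Su [3] synthesizes supervisors against bounded alterations. In [4], synthesis under sensor and actuator attacks is reduced to a standard supervisory control problem. Recent work [5] addresses deterministic and nonblocking control in a different attack model. These results concern the existence or construction of a robust supervisor.

The closest work is that of Meira-Góes, Lafortune and Marchand [1], who describe *all* robust supervisors at once. They build an arena $\mathcal A$, regard it as the plant of a partially observed control problem, and prove that the supremal solution $\mathcal A^{\sup}$ embeds exactly the robust supervisors. Theirs is the only proof of this theorem that we know. It first compares state estimates by an induction with a separate calculation for each type of event. For each robust supervisor it then builds a language recursively, proves normality by a shortest counterexample, and argues that the language remains safe when decisions are replaced along the way.

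We go in the opposite direction, from words to supervisors. An arena word $w$ determines a policy $C_w$ that repeats the decisions of $w$ along the observations of $w$ and otherwise disables every controllable event. The proof uses a single language,
$$K=\{w\in\mathcal L(\mathcal A)\mid C_w\text{ is robust}\}.$$
It is normal because $C_w$ depends only on the observable part of $w$. It is controllable because appending an uncontrollable letter does not change $C_w$. The recursive construction and the counterexample argument are no longer needed. What remains is one identity for state estimates, which we prove by writing both sides as the same product.

The model, the arena and the theorem are due to [1]. So are the appeal to supremality and the observation that falling back to the least decision preserves robustness. Our estimate identity is Proposition 1 of [1] together with its converse, and is at heart the subset construction. Judging a decision by what happens when everything is disabled afterwards is a classical idea in attack-free control [6], [7], and general formulas for supremal sublanguages are given in [8]. Our contribution is the proof through $C_w$ and the resulting description of $\mathcal A^{\sup}$. No result from these papers is assumed.

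Section I fixes notation and Section II presents the attack model. Section III defines the arena and states the theorem. Section IV identifies the words of $\mathcal A^{\sup}$, and Section V concludes. The proofs are in the Appendix.

## I. Preliminaries

The plant is a deterministic finite automaton $G=(X_G,\Sigma,\delta_G,x_{0,G})$ with a partial transition function and generated language $\mathcal L(G)$. For $S\subseteq X_G$ and a string or language $N$, let $\delta_G(S,N)$ be the set of states reached from $S$ by $N$. Then
$$\delta_G(\delta_G(S,N),N')=\delta_G(S,NN').\tag{1}$$

The events are split into controllable and uncontrollable ones, $\Sigma=\Sigma_c\cup\Sigma_{uc}$, and into observable and unobservable ones, $\Sigma=\Sigma_o\cup\Sigma_{uo}$. The set of control decisions is $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$, and its least element is $\Sigma_{uc}$. We put $U_\gamma=(\gamma\cap\Sigma_{uo})^*$, so that $\delta_G(S,U_\gamma)$ is the unobservable reach of $S$ under $\gamma$.

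A *policy* is any map $C:\Sigma_o^*\to\Gamma$. We write $C'\le C$ if $C'(y)\subseteq C(y)$ for all $y$.

A *supervisor* is given by its usual realization. This is a deterministic automaton $R$ over $\Sigma$ in which the set $\Gamma_R(r)$ of events active at each state $r$ belongs to $\Gamma$, and unobservable events label only self-loops. For $e\in\Sigma_o$, let $\Delta_R(r,e)$ be $\delta_R(r,e)$ when this is defined and $r$ otherwise, and extend $\Delta_R$ to strings. The policy of $R$ is
$$\mathcal C_R(y)=\Gamma_R(\Delta_R(x_{0,R},y)).$$

Finally, let $K\subseteq L$ be prefix-closed languages over an alphabet in which some letters are declared uncontrollable and some unobservable. Let $P$ erase the unobservable letters. With respect to $L$, the language $K$ is

- *controllable* if $w\in K$ and $w\ell\in L$ imply $w\ell\in K$ for every uncontrollable letter $\ell$;
- *normal* if $w\in K$, $v\in L$ and $P(v)=P(w)$ imply $v\in K$.

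Both properties are preserved by unions. Every prefix-closed sublanguage of $L$ therefore has a largest, or *supremal*, controllable and normal sublanguage.

## II. Supervision under Deception Attacks

### A. Notation

Let $\Sigma_a\subseteq\Sigma_o$ be the set of compromised events. Each $e\in\Sigma_a$ has two new copies, its insertion $e_i$ and its deletion $e_d$, and $\Sigma_a^e$ is the set of all these copies. Put $\Sigma_{o,e}=\Sigma_o\cup\Sigma_a^e$ and $\Sigma_m=\Sigma\cup\Sigma_a^e$.

The morphisms $P^G,P^S,\mathcal M:\Sigma_m^*\to\Sigma^*$ fix every letter of $\Sigma$ and satisfy
$$P^G(e_d)=P^S(e_i)=\mathcal M(e_i)=\mathcal M(e_d)=e,\qquad P^G(e_i)=P^S(e_d)=\epsilon.$$
The projection $\pi:\Sigma_m^*\to\Sigma_{o,e}^*$ erases $\Sigma_{uo}$. Along a string $t$, the plant executes $P^G(t)$ and the supervisor receives $P^S(\pi(t))$.

### B. The attacked closed loop

An attacker is a deterministic finite automaton $A=(X_A,\Sigma_{o,e},\delta_A,x_{0,A})$. The completeness conditions imposed on $\delta_A$ in [1] will not be needed.

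**Definition 1** ([1]). The attacked plant $G_a$ and attacked supervisor $R_a$ have alphabet $\Sigma_m$ and the states and initial states of $G$ and $R$. Their transitions are $\delta_{G_a}(x,\alpha)=\delta_G(x,P^G(\alpha))$ and
$$\delta_{R_a}(r,\alpha)=\begin{cases}\delta_R(r,P^S(\alpha))&\text{if }\mathcal M(\alpha)\in\Gamma_R(r),\\ r&\text{if }\alpha\text{ is an insertion and }\mathcal M(\alpha)\notin\Gamma_R(r),\\ \text{undefined}&\text{otherwise.}\end{cases}$$
The closed loop is the parallel composition $G_a\|R_a\|A$.

Thus $R_a$ accepts $\alpha$ at $r$ exactly when $P^G(\alpha)\in\Gamma_R(r)\cup\{\epsilon\}$, and it then moves to $\Delta_R(r,P^S(\pi(\alpha)))$. It follows that $\mathcal L(G_a\|R_a\|A)=L_{\mathcal C_R}$, where for any policy $C$ we define
$$L_C=\{t\in\mathcal L(G_a\|A)\mid P^G(\alpha)\in C(P^S(\pi(v)))\cup\{\epsilon\}\text{ for every prefix }v\alpha\text{ of }t,\ \alpha\in\Sigma_m\}.\tag{2}$$

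### C. Robustness

Fix a set $X_{crit}\subset X_G$ of critical states, and write $x(t)=\delta_G(x_{0,G},P^G(t))$.

**Definition 2.** A policy $C$ is *robust* if $x(t)\notin X_{crit}$ for all $t\in L_C$. A supervisor $R$ is robust if $\mathcal C_R$ is.

For supervisors this is the definition in [1]. By (2), $C'\le C$ implies $L_{C'}\subseteq L_C$. Hence
$$C'\le C\ \text{ and }\ C\text{ robust}\quad\Longrightarrow\quad C'\text{ robust}.\tag{3}$$

**Example 1.** Let $\Sigma=\Sigma_o=\{a,b,c\}$, $\Sigma_c=\{a,b\}$ and $\Sigma_a=\{a\}$. The plant starts at state $1$ and has the transitions
$$1\xrightarrow{a}2,\qquad 2\xrightarrow{b}1,\qquad 1\xrightarrow{b}3,\qquad 3\xrightarrow{c}4.$$
Let $X_{crit}=\{4\}$ and $\mathcal L(A)=\Sigma_{o,e}^*$. A policy with $b\in C(a)$ is not robust, since $a_ibc\in L_C$. A policy that never enables $b$ is robust.

## III. The Meta-Control Problem

### A. Definition

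**Definition 3** (Arena [1]). The arena $\mathcal A$ is an automaton over $E=\Gamma\cup\Sigma_{o,e}$. It has supervisor states $(S,z)$ and environment states $(S,z,\gamma,\sigma)$, where $S\subseteq X_G$, $z\in X_A$, $\gamma\in\Gamma$ and $\sigma\in\Sigma_a\cup\{\epsilon\}$. The initial state is $(\{x_{0,G}\},x_{0,A})$, and the transitions are
$$\begin{aligned}
(S,z)&\xrightarrow{\ \gamma\ }(\delta_G(S,U_\gamma),z,\gamma,\epsilon)&&(\gamma\in\Gamma),\\
(S,z,\gamma,\epsilon)&\xrightarrow{\ e\ }(\delta_G(S,e),\delta_A(z,e))&&(e\in\Sigma_o),\\
(S,z,\gamma,\epsilon)&\xrightarrow{\ e_d\ }(\delta_G(S,eU_\gamma),\delta_A(z,e_d),\gamma,\epsilon)&&(e\in\Sigma_a),\\
(S,z,\gamma,\epsilon)&\xrightarrow{\ e_i\ }(S,\delta_A(z,e_i),\gamma,e)&&(e\in\Sigma_a),\\
(S,z,\gamma,e)&\xrightarrow{\ e\ }(S,z)&&(e\in\Sigma_a).
\end{aligned}$$
A transition that mentions $\delta_A$ requires that value to be defined. The second and third also require $e\in\gamma$ and $\delta_G(S,e)\ne\emptyset$.

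The *estimate* $I(w)$ of a word $w\in\mathcal L(\mathcal A)$ is the component $S$ of the state it reaches. It is never empty. We set $I(w)=\emptyset$ for $w\notin\mathcal L(\mathcal A)$. A word $w\in\mathcal L(\mathcal A)$ is *safe* if $I(w)\cap X_{crit}=\emptyset$.

**Definition 4** (Meta-control problem [1]). The controllable letters of $E$ are the decisions other than $\Sigma_{uc}$. The unobservable letters are those of $\Sigma_a^e$, and $P$ erases them. Deleting the states whose estimate meets $X_{crit}$ gives an automaton $\mathcal A^{trim}$, which generates the words all of whose prefixes are safe. We denote by $\mathcal A^{\sup}$ any deterministic automaton generating the supremal controllable and normal sublanguage of $\mathcal L(\mathcal A^{trim})$ with respect to $\mathcal L(\mathcal A)$.

### B. Properties

Let $C$ be a policy and $s=\alpha_1\cdots\alpha_n\in\Sigma_{o,e}^*$. Put $\gamma_k=C(P^S(\alpha_1\cdots\alpha_k))$ for $0\le k\le n$. The *play* of $C$ against $s$ is the word
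$$p_C(s)=\gamma_0\,b_1\cdots b_n,\qquad b_k=\begin{cases}e\,\gamma_k&\text{if }\alpha_k=e\in\Sigma_o,\\ e_i\,e\,\gamma_k&\text{if }\alpha_k=e_i,\\ e_d&\text{if }\alpha_k=e_d.\end{cases}\tag{4}$$
We call words of these three forms *blocks*.

**Proposition 1.** For every policy $C$ and every $s\in\Sigma_{o,e}^*$,
$$I(p_C(s))=\{x(t)\mid t\in L_C,\ \pi(t)=s\}.$$
In particular, $p_C(s)\in\mathcal L(\mathcal A)$ if and only if $s\in\pi(L_C)$.

Equation (4) turns a policy into words. We now turn a word into a policy. Decisions lead from supervisor states to environment states, letters of $\Sigma_o$ lead back, and letters of $\Sigma_a^e$ stay among environment states. So for $w\in\mathcal L(\mathcal A)$, the finite word $P(w)$ alternates between decisions and observations:
$$P(w)=\gamma_0\,o_1\,\gamma_1\,o_2\cdots,\qquad \gamma_k\in\Gamma,\ o_k\in\Sigma_o.$$

**Definition 5.** The *least policy* of $w\in\mathcal L(\mathcal A)$ is
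$$C_w(y)=\begin{cases}\gamma_k&\text{if }P(w)\text{ has a prefix }\gamma_0o_1\cdots o_k\gamma_k\text{ with }y=o_1\cdots o_k,\\ \Sigma_{uc}&\text{otherwise.}\end{cases}$$

### C. Characterization of robust supervisors

**Theorem 1** ([1, Theorem 1]). Let $G$, $X_{crit}$ and $A$ be as in Sections I and II. A policy $C$ is robust if and only if
$$p_C(s)\in\mathcal L(\mathcal A^{\sup})\quad\text{for all }s\in\pi(L_C).$$
In particular, a supervisor $R$ is robust if and only if $p_{\mathcal C_R}(s)\in\mathcal L(\mathcal A^{\sup})$ for all $s\in\pi(\mathcal L(G_a\|R_a\|A))$.

*Remark 1.* In [1] the last condition is written as "$H_2^{\mathcal A^{\sup}}(x_0,s,\gamma_1\ldots\gamma_{|s|})$ is defined". There $x_0$ is the state of $\mathcal A^{\sup}$ reached by $\gamma_0=\mathcal C_R(\epsilon)$, and $H_2(q,\alpha_k,\gamma_k)$ is by definition the state reached from $q$ by the block $b_k$. The two conditions are therefore identical.

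## IV. The Words of the Robust Arena

The proof of Theorem 1 needs only the inclusion $K\subseteq\mathcal L(\mathcal A^{\sup})$. Equality also holds, so a word survives in $\mathcal A^{\sup}$ exactly when it is safe to make its decisions and disable all controllable events on every other observation string.

**Corollary 1.** $\mathcal L(\mathcal A^{\sup})=\{w\in\mathcal L(\mathcal A)\mid C_w\text{ is robust}\}$.

The case $w=\epsilon$ yields the existence criterion of [1].

**Corollary 2** ([1, Corollary 1]). A robust supervisor exists if and only if $\mathcal L(\mathcal A^{\sup})\neq\emptyset$.

**Example 2.** In Example 1, take $w=\{a,c\}\,a\,\{b,c\}$. Its prefixes have estimate $\{1\}$ or $\{2\}$, so $w\in\mathcal L(\mathcal A^{trim})$. However, $b\in C_w(a)$, so $w\notin\mathcal L(\mathcal A^{\sup})$. The prefix $\{a,c\}\,a$ does belong to $\mathcal L(\mathcal A^{\sup})$, since its least policy never enables $b$.

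## V. Conclusion

For state-avoidance specifications and finite-state insertion and deletion attackers, the characterization of robust supervisors in [1] follows from one identity for estimates and the monotonicity property (3). Passing from a word to its least policy makes normality and controllability immediate, and it describes the supremal language without reference to any algorithm for computing it. The argument relies on the fact that disabling events cannot harm safety, so liveness requirements would need a different idea.

## Appendix: Proofs

### Proposition 1

*Proof.* Use the notation of (4), put $g_k=P^G(\alpha_k)$, and consider the condition
$$s\in\mathcal L(A)\quad\text{and}\quad g_k\in\gamma_{k-1}\cup\{\epsilon\}\ \text{ for }1\le k\le n.\tag{5}$$
We show that both sides are empty if (5) fails, and that otherwise both equal
$$Z=\delta_G\big(\{x_{0,G}\},\ U_{\gamma_0}\,g_1\,U_{\gamma_1}\cdots g_n\,U_{\gamma_n}\big).$$

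*Right side.* The strings with $\pi(t)=s$ are $t=u_0\alpha_1u_1\cdots\alpha_nu_n$ with $u_k\in\Sigma_{uo}^*$. By (2), such a string lies in $L_C$ exactly when (5) holds, each $u_k$ lies in $U_{\gamma_k}$, and $G$ can execute $u_0g_1u_1\cdots g_nu_n$.

*Left side.* The letter $\gamma_0$ leads to $(\delta_G(\{x_{0,G}\},U_{\gamma_0}),x_{0,A},\gamma_0,\epsilon)$. An insertion has $g_k=\epsilon$ and a deletion has $\gamma_k=\gamma_{k-1}$. By Definition 3, every block therefore acts by the same rule,
$$(S,z,\gamma_{k-1},\epsilon)\xrightarrow{\ b_k\ }(\delta_G(S,g_kU_{\gamma_k}),\ \delta_A(z,\alpha_k),\ \gamma_k,\ \epsilon).$$
From a reachable state, the block can be read exactly when $\delta_A(z,\alpha_k)$ is defined, $g_k\in\gamma_{k-1}\cup\{\epsilon\}$, and the new estimate is nonempty. The first two tests, over all $k$, make up (5). If the third test fails at some block, then $I(p_C(s))$ and $Z$ are both empty. If all tests pass, the final estimate is $Z$ by (1). ∎

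### Theorem 1

*Proof.* *If.* Let $t\in L_C$. The word $p_C(\pi(t))$ lies in $\mathcal L(\mathcal A^{\sup})$, so it is safe. Its estimate contains $x(t)$ by Proposition 1. Hence $x(t)\notin X_{crit}$.

*Only if.* The language $K=\{w\in\mathcal L(\mathcal A)\mid C_w\text{ is robust}\}$ has four properties.

1. *It is prefix-closed.* A prefix $v$ of $w$ has $C_v\le C_w$, and (3) applies.

2. *It is normal.* The policy $C_w$ depends only on $P(w)$.

3. *It is controllable.* An uncontrollable letter $\ell$ is either not a decision or is the default decision $\Sigma_{uc}$. In both cases $C_{w\ell}=C_w$.

4. *Its words are safe.* Let $w\in K$. Append $e$ if $w$ ends in an insertion $e_i$, and then append $\Sigma_{uc}$ if the arena is in a supervisor state. These transitions are always defined, leave $C_w$ unchanged, and do not shrink the estimate. We may thus assume that $w$ ends in a state $(S,z,\gamma,\epsilon)$, so that by Definition 3 it consists of a decision followed by blocks. Each decision in $w$ is the value of $C_w$ on the observations before it. Hence $w=p_{C_w}(s)$, where $s$ lists the first letters of the blocks. Since $C_w$ is robust, Proposition 1 shows that $w$ is safe.

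By supremality, $K\subseteq\mathcal L(\mathcal A^{\sup})$.

Now let $C$ be robust, $s\in\pi(L_C)$ and $w=p_C(s)$. Proposition 1 gives $w\in\mathcal L(\mathcal A)$. Each value $C_w(y)$ is either $C(y)$ or $\Sigma_{uc}$, so $C_w\le C$. By (3), $w\in K\subseteq\mathcal L(\mathcal A^{\sup})$. ∎

### Corollary 1

*Proof.* One inclusion was shown above. For the other, let $w\in\mathcal L(\mathcal A^{\sup})$. By Theorem 1 and Proposition 1, it suffices to show that every play $v\in\mathcal L(\mathcal A)$ of $C_w$ lies in $\mathcal L(\mathcal A^{\sup})$.

Let $v'$ be the longest prefix of $v$ ending in a controllable letter, or $\epsilon$ if there is none. The policy $C_w$ differs from $\Sigma_{uc}$ only along the observations of $w$, where it repeats the decisions of $w$. Hence $P(v')$ is a prefix of $P(w)$. Prefix-closure and normality give $v'\in\mathcal L(\mathcal A^{\sup})$, and controllability then gives $v\in\mathcal L(\mathcal A^{\sup})$. ∎

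### Corollary 2

*Proof.* If $R$ is robust, then $p_{\mathcal C_R}(\epsilon)\in\mathcal L(\mathcal A^{\sup})$ by Theorem 1. Conversely, if $\mathcal L(\mathcal A^{\sup})$ is nonempty, it contains $\epsilon$, so $C_\epsilon$ is robust by Corollary 1. This is the constant policy $\Sigma_{uc}$, which is realized by a one-state supervisor. ∎
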